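\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtcolorbox{keybox}{colback=blue!5,colframe=blue!35,boxrule=0.5pt,arc=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\erank}{\operatorname{eRank}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\Muon}{\mathsf{Muon}}
\newcommand{\Adam}{\mathsf{Adam}}
\newcommand{\GD}{\mathsf{GD}}

\title{Muon's Margin and Effective-Rank Advantages Have a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruan, Zhang, Wang and Zhang recently compared Muon, Adam and gradient descent (GD)
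on a linear classifier with block-structured features. They proved that, at equal
training loss, Muon has a larger margin and a higher effective rank than Adam, and
also than GD unless the loss is exponentially small. This paper gives a short,
self-contained proof of both theorems, with the same explicit loss threshold.
First, we write the softmax residual as a graph Laplacian that commutes with the
feature Gram matrix, which yields all three dynamics directly in logit space.
Second, we compare Muon with GD by bounding the average of an increasing function
by its last value. Finally, the same average shows that GD overtakes Muon exactly
once, and that the known threshold has the optimal leading exponent.
\end{abstract}

\section{Introduction}

Muon \citep{jordan2024} trains matrix parameters by orthogonalizing their updates,
and has become a competitor to Adam \citep{kingma2015}. \citet{ruan2026} report
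that networks trained with Muon have larger logit margins and representations of
higher effective rank. They support these findings with two theorems on a one-layer
model, whose proofs use six propositions and six lemmas. The ingredients include an
invariant plane of partial isometries in weight space, a first-hitting-time
analysis of GD, and an explicit derivative of the effective rank. This suggests a
question.
\begin{keybox}
Is there a direct reason for Muon's advantage in this model, and does it also tell
us where the advantage ends?
\end{keybox}
We answer it with a proof that uses one lemma, two short propositions, and none of
the three ingredients above.

First, we work only with logits. The softmax residual is the Laplacian of a graph
with two edge weights, so it can be read off from its off-diagonal entries. It
commutes with the feature Gram matrix $K$, and therefore cancels from Muon's
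update: the centered logits move with constant velocity $K^{1/2}$, up to centering.
No basis of weight space is needed, and the softmax normalizer is never used in
the dynamics.

Second, we treat GD by averaging. Its logits have two nonzero eigenvalues, and
their quotient is a running average of an increasing function of the logit gap
between blocks. Hence GD can become as balanced as Muon only when this gap is
large, and by then the loss is tiny. This takes a few lines and recovers the
explicit threshold of \citet{ruan2026} exactly.

Finally, a running average of an increasing function is itself increasing. The
order of Muon and GD therefore changes only once, and we locate the change. This
last result is a by-product and is not used in the main proof.
\begin{keybox}
Muon and Adam move along fixed rays, and Muon's ray is the more balanced one. GD
starts less balanced than Muon, improves monotonically, and crosses Muon's ray only
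at an exponentially small loss.
\end{keybox}

\section{Related Work}

\noindent\textbf{The original analysis.}
The closest work is \citet{ruan2026}, whose proof is the only earlier one we know.
The model, the statement of Theorem~\ref{thm:main} and the threshold
$\epsilon_\star$ are theirs. So is the plan of reducing to two coordinates and
comparing optimizers through an imbalance ratio. Our sign computation for Adam and
our margin comparison are condensed forms of theirs, and our equations for GD are
theirs in other coordinates. What differs is the derivation of the dynamics, the
comparison with GD, and the effective-rank step, for which we use the standard
concavity of entropy. Their paper does not show that the order reverses at small
loss. We assume none of its results.

\medskip\noindent\textbf{Solvable training dynamics.}
Reducing matrix dynamics to scalar ones by simultaneous diagonalization is a
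familiar idea from \citet{saxe2014}. \citet{garrod2025} apply it to cross-entropy.
\citet{vasudeva2025} use it under squared loss to show that spectral descent learns
all components at one rate, and our computation for Muon is an instance of that
principle. \citet{wang2025} compare Muon, sign descent and GD in a one-layer
associative memory.

\medskip\noindent\textbf{Late training and reversals.}
On separable data, GD approaches the Euclidean max-margin direction
\citep{soudry2018}, while spectral descent maximizes the margin in the spectral
norm \citep{fan2025}. Those results concern long times and margins normalized by a
weight norm, whereas we compare raw margins at a common loss. \citet{li2026} prove
that GD beats Muon at large data budgets in a different model, for a
margin-to-spread ratio after one step.

\section{Preliminaries}

This section fixes the idealized optimizers of \citet{ruan2026}, which have no
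momentum and infinitesimal steps. For a loss $\cL$ with negative gradient
$G=-\nabla\cL(W)$, they start at $W(0)=0$ and follow
\[
\textbf{GD: }\ \dot W=G,\qquad
\textbf{Muon: }\ \dot W=\spec(G),\qquad
\textbf{Adam: }\ \dot W=\sgn(G).
\]
Here $\sgn$ acts entrywise, and $\spec(G)=UV^\top$ for a compact singular value
decomposition $G=U\Sigma V^\top$. Equivalently,
$\spec(G)=\big((GG^\top)^{1/2}\big)^{+}G$, where $+$ denotes the pseudoinverse.

The \textbf{effective rank} of a nonzero matrix with nonzero singular values
$\sigma_i$ is $\erank=\exp(-\sum_i q_i\log q_i)$, where
$q_i=\sigma_i^2/\sum_j\sigma_j^2$. This is the quantity of \citet{roy2007} for the
Gram matrix.

\section{Muon, Adam and GD in the One-Layer Model}

\subsection{The Classification Model}

\noindent\textbf{Data model.}
There are $C=mn$ classes, split into $m\ge2$ blocks of size $n\ge2$. Let
$R\in\{0,1\}^{m\times C}$ record which block contains each class.

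\begin{assumption}[Block features]\label{ass}
The feature of class $c$ is the $c$-th column of
$F=\left[\begin{smallmatrix}aR\\ bI_C\end{smallmatrix}\right]$, where $a,b>0$ are
fixed.
\end{assumption}
\citet{ruan2026} also require $a\le b$, which we will not need.

\medskip\noindent\textbf{Classifier.}
A weight matrix $W\in\mathbb R^{C\times(m+C)}$ has centered logits $Z=\Pi WF$,
where $\Pi=I_C-\one\one^\top/C$. With $\soft$ the column-wise softmax, its loss and
average margin are
\[
\cL=-\frac1C\sum_c\log\soft(Z)_{cc},\qquad
\Gamma=\frac1C\sum_c\Big(Z_{cc}-\max_{j\ne c}Z_{jc}\Big).
\]

\noindent\textbf{Matched loss.}
For $\epsilon\in(0,\log C)$, let $W^{\mathsf A}_\epsilon$ be the first point on the
trajectory of optimizer $\mathsf A$ at which $\cL\le\epsilon$. We say that
$\mathsf A$ \emph{dominates} $\mathsf B$ at $\epsilon$ if
\[
\Gamma(W^{\mathsf A}_\epsilon)>\Gamma(W^{\mathsf B}_\epsilon)
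\quad\text{and}\quad
\erank\big(Z(W^{\mathsf A}_\epsilon)\big)>\erank\big(Z(W^{\mathsf B}_\epsilon)\big).
\]

\subsection{Theoretical Results}

The results involve three constants:
\[
\delta=\frac{na^2}{b^2},\qquad \theta=\sqrt{1+\delta}-1,\qquad
\epsilon_\star=C\,(1+m\theta)^{-n/\theta}.
\]
The first theorem contains both the margin theorem and the effective-rank theorem
of \citet[Section~5.2]{ruan2026}.

\begin{theorem}[Margin and effective-rank advantage of Muon]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $m,n\ge2$ and $\epsilon\in(0,\log C)$.
\begin{enumerate}
\item Muon dominates Adam at $\epsilon$.
\item Muon dominates GD at $\epsilon$ whenever $\epsilon\ge\epsilon_\star$. If
$n\to\infty$ with $m=\Theta(n)$ and $\epsilon=\Omega(\exp(-c\sqrt n\log n))$ for a
constant $0<c<3b/(2a)$, this condition holds for all large $n$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. The next result shows that the restriction
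in part~2 is necessary, and that the constant $3b/(2a)$ cannot be increased.

\begin{theorem}[A single crossover]\label{thm:cross}
Under Assumption~\ref{ass}, there is $\epsilon_\times\in(0,\log C)$ such that Muon
dominates GD at every $\epsilon\in(\epsilon_\times,\log C)$, and GD dominates Muon
at every $\epsilon\in(0,\epsilon_\times)$. As $n\to\infty$ with $m=\Theta(n)$,
\[
\log(1/\epsilon_\times)=\Big(\frac{3b}{2a}+o(1)\Big)\sqrt n\log n.
\]
\end{theorem}
The proof is in Appendix~\ref{app:cross}.

\subsection{Proof Sketch}

Let $S=R^\top R$, so that $S_{ij}=1$ when classes $i$ and $j$ share a block and
$S_{ij}=0$ otherwise. Every trajectory has the form
\begin{equation}\label{eq:plane}
Z=\Pi(uI+hS).
\end{equation}
The correct class leads the rest of its block by $u$, and the rest of its block
leads all other classes by $h$. The nonzero eigenvalues of $Z$ are $u$ and
$v=u+nh$, and the \textbf{imbalance ratio} is $\rho=v/u$.

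\smallskip\noindent\textbf{Step 1: A smaller ratio wins.}
At a fixed loss, raising $h$ lowers the margin $u$. Raising $\rho$ also moves the
spectrum along a segment leading away from the uniform distribution.

\smallskip\noindent\textbf{Step 2: Muon against Adam.}
Both ratios are constant, and
$\rho_\Muon=\sqrt{1+na^2/b^2}<1+na/b=\rho_\Adam$.

\smallskip\noindent\textbf{Step 3: Muon against GD.}
Along GD, $du/dv=(1+\lambda)/\rho_\Muon^2$, where $\lambda=(e^h-1)/m$ is
increasing. Hence $\rho_\GD>\rho_\Muon^2/(1+\lambda)$. So $\rho_\GD\le\rho_\Muon$
forces $h$ to be large, and with it $u$, which makes the loss smaller than
$\epsilon_\star$.

\section{Conclusion}

Muon's two advantages in this model follow from one commutation relation and one
monotone average. The average also determines when GD takes the lead. Like the
original theorems, these results are limited to symmetric features, zero
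initialization and momentum-free flows. They make no claim about deep networks or
practical implementations of the optimizers.

\appendix

\section{Notations}

\noindent\textbf{Matrices.}
The matrix $S/n$ is the orthogonal projection that averages within blocks. Put
$Q=I-S/n$, so that $QR^\top=0$, $QS=0$ and $\Pi Q=Q$. Since $(1+\theta)^2=1+\delta$,
the Gram matrix and its square root are
\[
K=F^\top F=b^2(I+\delta S/n),\qquad K^{1/2}=b(I+\theta S/n).
\]
The symmetric matrices $\Pi,S,Q,K$ commute with one another.

\medskip\noindent\textbf{Coordinates.}
For logits of the form \eqref{eq:plane}, we write $v=u+nh$, $\rho=v/u$ and
$\lambda=(e^h-1)/m>-1$. We let $p=p(u,h)>0$ be the softmax probability of any one
class outside the correct block.

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof uses two propositions, proved in Appendix~\ref{app:props}, and the loss
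formula of Lemma~\ref{lem}. For logits of the form \eqref{eq:plane}, that formula
reads
\begin{equation}\label{eq:loss}
\cL=\log\big(1+(n-1)e^{-u}+(C-n)e^{-u-h}\big).
\end{equation}

\begin{proposition}[Trajectories]\label{prop:flow}
Each flow has logits of the form \eqref{eq:plane}, where $u$ and $h$ increase
strictly from $0$ and $u\to\infty$. For $t>0$ we have $\rho_\Muon=1+\theta$ and
$\rho_\Adam=1+na/b$. Along GD, $\lambda<\delta$ and
\begin{equation}\label{eq:gd}
\dot u=pb^2(1+\lambda),\qquad \dot v=pb^2(1+\delta).
\end{equation}
\end{proposition}

\begin{proposition}[A smaller ratio wins]\label{prop:compare}
Of two matrices of the form \eqref{eq:plane} with $u,h>0$, equal losses and
different ratios $\rho$, the one with the smaller ratio has strictly larger margin
and strictly larger effective rank.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Reduction to ratios.}
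By Proposition~\ref{prop:flow} and \eqref{eq:loss}, each loss decreases
continuously and strictly from $\log C$ to $0$. Thus each checkpoint exists, has
loss exactly $\epsilon$, and has $u,h>0$. By Proposition~\ref{prop:compare}, it
suffices to compare ratios.

\smallskip\noindent\textbf{Step 2: Muon against Adam.}
We have $\rho_\Adam^2=(1+na/b)^2>1+na^2/b^2=\rho_\Muon^2$, which proves part~1.

\smallskip\noindent\textbf{Step 3: Muon against GD.}
Along GD, $\lambda$ and $v$ increase strictly, so \eqref{eq:gd} gives
\begin{equation}\label{eq:avg}
\frac1{\rho(t)}=\frac{u(t)}{v(t)}
=\frac1{v(t)}\int_0^t\frac{1+\lambda}{1+\delta}\,dv
<\frac{1+\lambda(t)}{(1+\theta)^2}.
\end{equation}
Suppose that $\rho\le1+\theta$ at the GD checkpoint, that is, $u\ge nh/\theta$.
Then \eqref{eq:avg} gives $\lambda>\theta$, that is, $h>\log(1+m\theta)$. By
\eqref{eq:loss},
\[
\epsilon<Ce^{-u}\le Ce^{-nh/\theta}<C(1+m\theta)^{-n/\theta}=\epsilon_\star.
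\]
Hence $\rho_\GD>\rho_\Muon$ whenever $\epsilon\ge\epsilon_\star$. Finally, if
$m=\Theta(n)$, then $\theta\sim(a/b)\sqrt n$ and
$\log(1+m\theta)\sim\frac32\log n$, so
\begin{equation}\label{eq:scale}
\log(1/\epsilon_\star)=\frac n\theta\log(1+m\theta)-\log C
=\Big(\frac{3b}{2a}+o(1)\Big)\sqrt n\log n.
\end{equation}
This proves part~2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cross}}\label{app:cross}

\begin{proof}
\textbf{Step 1: The crossing is unique.}
By \eqref{eq:avg}, $1/\rho_\GD$ is a running average of a strictly increasing
function, so $\rho_\GD$ is strictly decreasing. It tends to $1+\delta$ as
$t\downarrow0$. It tends to $1$ as $t\to\infty$, because $h$ is bounded and
$u\to\infty$. It therefore equals $1+\theta$ at exactly one time. Let
$\epsilon_\times$ be the loss at that time. Proposition~\ref{prop:compare} gives
both dominance claims, and Step~3 above gives $\epsilon_\times<\epsilon_\star$.

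\smallskip\noindent\textbf{Step 2: Its location.}
By \eqref{eq:gd}, $du/dh=n(1+\lambda)/(\delta-\lambda)\ge n\lambda/\delta$.
Integrating up to the crossing, where $u=nh/\theta$, yields
\[
\frac{nh}{\theta}\ge\frac{n}{m\delta}(e^h-1-h),
\qquad\text{that is,}\qquad e^h\le1+h+m(\theta+2)h.
\]
Let $m=\Theta(n)$. Since $h<\log(1+m\delta)=O(\log n)$, we obtain
$e^h=O(n^{3/2}\log n)$, and so $h\le(\frac32+o(1))\log n$. By \eqref{eq:loss},
$\epsilon_\times\ge\log(1+e^{-u})\ge e^{-u}/2$. Therefore
\[
\log(1/\epsilon_\times)\le\frac{nh}\theta+\log2
\le\Big(\frac{3b}{2a}+o(1)\Big)\sqrt n\log n.
\]
The matching lower bound follows from $\epsilon_\times<\epsilon_\star$ and
\eqref{eq:scale}.
\end{proof}

\section{Proofs of Supporting Propositions}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:flow}}

\begin{proof}
The gradient depends on $W$ only through $Z$, so $\dot Z=\Pi\dot WF$ is an
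autonomous equation for $Z$. We solve it in the plane \eqref{eq:plane}, where
Lemma~\ref{lem} gives
\[
G=AF^\top,\qquad A=\frac1C\big(I-\soft(Z)\big)=p(\Pi+\lambda Q).
\]

\noindent\textbf{Muon.}
The matrix $A$ commutes with $K$. As $\lambda>-1$, it is positive semidefinite with
kernel $\mathbb R\one$. Hence $(GG^\top)^{1/2}=AK^{1/2}$ and
$\spec(G)=K^{-1/2}\Pi F^\top$. Thus $\dot Z=\Pi K^{1/2}$, and
$(u,h)=bt\,(1,\theta/n)$.

\smallskip\noindent\textbf{Adam.}
We have $G=[\,ap\,\Pi R^\top,\ bA\,]$. The matrix $\Pi R^\top$ is $R^\top$ with
$1/m$ subtracted from each entry, and $A$ is positive on its diagonal and negative
elsewhere. So $\sgn(G)=2[R^\top,I]-\one_C\one_{m+C}^\top$. Thus
$\dot Z=2\Pi(bI+aS)$, and $(u,h)=2t\,(b,a)$.

\smallskip\noindent\textbf{GD.}
We have $\dot Z=AK=p\,\Pi(K+\lambda b^2Q)$. The coefficients of $I$ and $S$ give
\[
\dot u=pb^2(1+\lambda),\qquad n\dot h=pb^2(\delta-\lambda),
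\]
which is \eqref{eq:gd}. The line $\lambda=\delta$ is invariant for this smooth
system, so the solution from the origin stays below it. Hence $h$ is bounded and
strictly increasing, and $0<\dot u\le b^2(1+\delta)$. In particular, the solution
exists for all time. If $u$ were bounded, $(u,h)$ would stay in a compact set on
which $\dot u$ has a positive lower bound, a contradiction. So $u\to\infty$.

\smallskip
These solutions are unique, because each vector field is smooth near the plane. For
GD this is clear. For Adam, no entry of $G$ vanishes on the plane. For Muon,
$\one^\top G=0$ everywhere and $G$ has rank $C-1$ on the plane, so
$\spec(G)=(GG^\top+\one\one^\top)^{-1/2}G$ nearby.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
\textbf{Margin.}
Let the coordinates be $(u,h)$ and $(u',h')$, with $h/u<h'/u'$. If $u'\ge u$, then
$h'>h$, and the second loss is strictly smaller by \eqref{eq:loss}. So $u>u'$, and
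these are the margins by Lemma~\ref{lem}.

\smallskip\noindent\textbf{Effective rank.}
The symmetric matrix \eqref{eq:plane} acts as $u$ on $\ker S$, as $\rho u$ on the
$(m-1)$-dimensional space of block-constant vectors orthogonal to $\one$, and as
$0$ on $\one$. Its normalized squared singular values therefore form the
distribution
\[
(1-\tau)\,\mathrm{Unif}\{1,\dots,C-1\}+\tau\,\mathrm{Unif}\{1,\dots,m-1\},
\qquad \frac{\tau}{1-\tau}=(\rho^2-1)\,\frac{m-1}{C-1}.
\]
Its entropy is strictly concave in $\tau\in[0,1]$ and maximal at $\tau=0$, hence
strictly decreasing. Since $\tau$ increases strictly with $\rho>1$, the claim
follows.
\end{proof}

\section{Proof of the Supporting Lemma}

\begin{lemma}[The residual is a Laplacian]\label{lem}
Let $Z=\Pi(uI+hS)$ with $u,h\in\mathbb R$. Then \eqref{eq:loss} holds, the margin
is $u$ if $h\ge0$, and
\[
G=\frac1C\big(I-\soft(Z)\big)F^\top,\qquad I-\soft(Z)=Cp\,(\Pi+\lambda Q).
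\]
\end{lemma}

\begin{proof}
Up to an additive constant, each column of $Z$ equals $u+h$ at the correct class,
$h$ at the other $n-1$ classes of its block, and $0$ at the remaining $C-n$
classes. This gives the loss and the margin. The formula for $G$ is the usual
cross-entropy gradient. In the last identity, both sides have off-diagonal entries
$-pe^h$ within blocks and $-p$ across blocks. Both also have zero column sums, so
they are equal.
\end{proof}

\end{document}
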